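\documentclass{article}
\usepackage[margin=1.125in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{proposition}[equation]{Proposition}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\cO{\mathcal O}
\def\cK{\mathcal K}
\def\cW{\mathcal W}
\def\cF{\mathcal F}
\def\eps{\varepsilon}
\def\srelu{\sigma_{\textsc{r}}}
\def\fm{f_{\textup{m}}}
\def\mul{\textup{mul}}
\def\inv{\textup{inv}}
\def\size{\textup{size}}
\def\Sc{\textup{Sc}}
\newcommand{\fro}[1]{\|#1\|_{\textup{F}}}
\newcommand{\fl}[2]{\lfloor #1\rfloor_{#2}}
\newcommand{\word}[1]{[\![#1]\!]}

\title{Matrix Products and Inverses with\\ Deep Feedforward Networks of Quadratic Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

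\begin{document}

\maketitle

\begin{abstract}
The smallest ReLU network which multiplies two $n\times n$ matrices to root-mean-square error $\eps$, under a worst-case input distribution, is shown to have size $\Theta(n^2\log(n/\eps))$. For inverting a matrix of condition number $\kappa$, the answer is $\Theta(n^2\log(n\kappa/\eps))$. Earlier constructions imitate arithmetic algorithms, and so have exponent $3$, $\log_2 7$, or at best the exponent $\omega$ of matrix multiplication. The networks given here have weights in $\{0,\pm\frac12,\pm1,\pm2\}$ and are assembled from iterates of the mirror map. The lower bounds allow any weights and any depth.
\end{abstract}

\section{Overview}

A \emph{network} is a directed acyclic graph in which each node computes $\sigma(w_0+\langle w,v\rangle)$, where $v$ lists the values of its parents, and a parent is either an input coordinate or another node. Each output coordinate is an affine function of its own parents. Unless stated otherwise, $\sigma$ is the ReLU $\srelu(z)=\max\{0,z\}$. The \emph{size} is the total number of nodes, outputs and edges. A network is \emph{layered} if its edges join only consecutive layers, with the inputs first and the outputs last.

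Write $\|\cdot\|$ for the spectral norm and $\fro{\cdot}$ for the Frobenius norm. Logarithms are in base 2, and all hidden constants are universal. The two functions to be represented are
\begin{align*}
\mul(A,B)&:=AB &&\text{on pairs of $n\times n$ matrices with $\|A\|,\|B\|\le1$},\\
\inv_\kappa(A)&:=A^{-1} &&\text{on $n\times n$ matrices with singular values in $[1/\kappa,1]$}.
\end{align*}
For such a function $F$, let $\size(F,\eps)$ be the least $S$ with the following property: for every probability measure $\mu$ on the domain of $F$, some network $g$ of size at most $S$ has $\int\fro{g-F}^2\,d\mu\le\eps^2$.

\begin{theorem}\label{thm:main}
Let $n\ge10$, $\kappa\ge2$ and $\eps\in(0,1]$ be given, with $n/\eps$ larger than a universal constant. Then
\[
\size(\mul,\eps)=\Theta\Big(n^2\log\frac n\eps\Big)
\qquad\text{and}\qquad
\size(\inv_\kappa,\eps)=\Theta\Big(n^2\log\frac{n\kappa}\eps\Big).
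\]
\end{theorem}

For instance, if $\kappa$ and $1/\eps$ are polynomial in $n$, then both problems cost $\Theta(n^2\log n)$, which is the number of relevant bits in the input. The networks of \citet{kprs} have size $n^3$ up to factors depending on accuracy and conditioning, and those of \citet{romera} lower the exponent to $\log_27$. Faster bilinear algorithms would lower it to $\omega+o(1)$, and even a proof that $\omega=2$ would not give the bounds above. Those constructions do control the error at every real input, which the present ones do not; Proposition~\ref{prop:uniform} explains the obstacle.

Both halves of the proof follow \citet{telgarsky}. He observed that a small network has few affine pieces, but that the \emph{mirror map}, composed with itself $j$ times, has $2^j$ pieces at cost $\cO(j)$. Here the first fact gives the lower bound. The second allows a single node to hold an entire column of a matrix, and allows that column to be multiplied by a scalar at a cost independent of its length. Section~\ref{sec:analysis} contains the proofs, and Section~\ref{sec:related} describes earlier work.

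\subsection{Refined bounds}

The lower bound needs only to count nodes, and it applies even if the network is accurate on a tiny fraction of its inputs. Call $\sigma:\R\to\R$ \emph{$t$-sawtooth} if $\R$ splits into $t$ intervals on each of which $\sigma$ is affine.

\begin{theorem}\label{thm:lb}
Let $n\ge10$, and let $F$ be either $\inv_\kappa$ with $\kappa\ge2$, or $\mul$, in which case set $\kappa:=1$. There is a probability measure $\mu$ on the domain of $F$ such that, for every $\eps>0$ and every network $g$ with $U$ nodes and a $t$-sawtooth nonlinearity,
\[
\mu\big(\fro{g-F}\le\eps\big)\le 2\,t^U\left(\frac{25000\,\eps}{\kappa\sqrt n}\right)^{n^2/400}.
\]
\end{theorem}

The upper bound holds for a problem containing both products and inverses. If $K$ is symmetric and its leading $k\times k$ block $P$ is invertible, then its \emph{Schur complement} is
\[
\Sc_k(K):=D-C^\top P^{-1}C,\qquad\text{where } K=\begin{pmatrix}P&C\\C^\top&D\end{pmatrix}.
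\]
For $1\le k<m$ and $R\ge1$, let $\cK(m,k,R)$ consist of the symmetric $m\times m$ matrices with $\|K\|\le R$ whose leading blocks of orders $1,\dots,k$ all have inverses of norm at most $R$. Put $\cW:=\{0,\pm\frac12,\pm1,\pm2\}$. Below, ``weights'' includes biases.

\begin{theorem}\label{thm:ub}
Let $\eps,\delta\in(0,1]$ and $\Lambda:=\log(mR/(\eps\delta))$.
\begin{enumerate}
\item There is a finite family of networks $(g_\theta)$, each with size $\cO(m^2\Lambda)$ and weights in $\cW$, such that every $K\in\cK(m,k,R)$ satisfies $\fro{g_\theta(K)-\Sc_k(K)}\le\eps$ for all but a $\delta$ fraction of the $\theta$.
\item For every positive integer $r$, a single network with size $\cO(m^2(r+\log(mR/\eps)))$ and weights in $\cW$ has error at most $\eps$ at \emph{every} $K\in\cK(m,k,R)$ with entries in $2^{-r}\Z$.
\item Both statements hold for layered networks with weights in $[-2,2]$, at the price of a factor $\log m$ in size. The depth in the first statement is then $\cO(m\Lambda)$.
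\end{enumerate}
\end{theorem}

Between an input stage and an output stage, these networks are recurrent. One block of size $\cO(m\Lambda)$ is applied $k$ times, and each application performs a full step of Gaussian elimination. It follows that linear regression also costs little more than reading the data.

\begin{corollary}\label{cor:ls}
Let $N\ge n$, $\kappa\ge2$ and $\eps\in(0,1]$. Let $F(X,y):=(X^\top X)^{-1}X^\top y$, where $X\in\R^{N\times n}$ has singular values in $[1/\kappa,1]$ and $\|y\|\le1$. Then $\size(F,\eps)=\cO(Nn\log(N\kappa/\eps))$.
\end{corollary}

Lastly, removing the exceptional inputs from the layered networks would have a consequence well outside the theory of neural networks.

\begin{proposition}\label{prop:uniform}
Suppose that for every $n$ some layered network, with size $n^{2+o(1)}$ and weights of magnitude $n^{\cO(1)}$, has error at most $1/(4n^2)$ at every point in the domain of $\mul$. Then the integer product of two $n\times n$ matrices with entries in $\{0,1\}$ has Boolean circuits of fan-in two and size $n^{2+o(1)}$.
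\end{proposition}

\section{Analysis}\label{sec:analysis}

The lower bound comes first. It compares the number of affine pieces of a network with the amount of probability that one piece can serve. The upper bound then builds exact arithmetic from the mirror map and uses it to run Gaussian elimination on whole columns. The last subsection derives the statements of the overview.

\subsection{Lower bound}

\begin{lemma}\label{lem:pieces}
For every network with $U$ nodes and a $t$-sawtooth nonlinearity, there is a set of at most $t^U$ affine maps such that at each input the network agrees with one of them.
\end{lemma}
\begin{proof}
Record, for each node, which of the $t$ intervals contains its argument. There are at most $t^U$ records. Once the record is fixed, each node applies a fixed affine function to its parents, so the output is a fixed affine function of the input.
\end{proof}

For the rest of this subsection, $h$ is a positive even integer, and $A\in\R^{h\times3h}$ and $B\in\R^{3h\times h}$ have independent standard Gaussian entries. One affine map can serve very few such pairs.

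\begin{lemma}\label{lem:affine}
For every affine map $\ell$ and every $\rho>0$,
\[
\Pr\big[\fro{AB-\ell(A,B)}\le\rho h^{3/2}\big]\le(4\rho)^{h^2/4}.
\]
\end{lemma}

The idea is to cancel $\ell$ by an alternating sum, which leaves the case $\ell=0$. That case is the next lemma, whose proof closes the subsection.

\begin{lemma}\label{lem:ball}
For every $\tau>0$, $\Pr[\fro{AB}\le\tau]\le(e\tau^2/h^3)^{h^2/2}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:affine}]
Let $\phi(A,B)$ be the indicator of the event in question, and let $(A',B')$ be an independent copy of $(A,B)$. Two applications of Jensen's inequality give
\begin{align*}
\E\big[\phi(A,B)\phi(A',B)\phi(A,B')\phi(A',B')\big]
&=\E_{A,A'}\big(\E_B\,\phi(A,B)\phi(A',B)\big)^2\\
&\ge\big(\E_B(\E_A\phi)^2\big)^2\ge(\E\phi)^4.
\end{align*}
Now $\ell(A,B)-\ell(A',B)-\ell(A,B')+\ell(A',B')=0$, and the same alternating sum of products equals $(A-A')(B-B')$. If all four indicators equal 1, this last matrix therefore has Frobenius norm at most $4\rho h^{3/2}$. It has the same law as $2AB$, so Lemma~\ref{lem:ball} with $\tau=2\rho h^{3/2}$ gives $(\E\phi)^4\le(4e\rho^2)^{h^2/2}\le(4\rho)^{h^2}$.
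\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Given $A$, the $h$ columns of $AB$ are independent centered Gaussians with covariance $AA^\top$. The conditional density of $AB$ is thus at most $(2\pi)^{-h^2/2}\det(AA^\top)^{-h/2}$. By Gram--Schmidt on the rows of $A$, the determinant is a product of $h$ independent variables $\chi^2_\nu$, with $\nu=2h+1,\dots,3h$. For these $\nu$,
\[
\E\,(\chi^2_\nu)^{-h/2}=\frac1{(\nu-2)(\nu-4)\cdots(\nu-h)}\le h^{-h/2}.
\]
Hence the density of $AB$ is at most $(2\pi h)^{-h^2/2}$. A ball of radius $\tau$ in $\R^{h^2}$ has volume at most $(2\pi e\tau^2/h^2)^{h^2/2}$, and multiplying the two bounds gives the claim.
\end{proof}

\subsection{Upper bound}

On $[0,1]$, the mirror map is $\fm(x):=2x-2\srelu(2x-1)$. Its iterates satisfy
\begin{equation}\label{eq:mirror}
\fm^j(x)=\operatorname{dist}(2^jx,\,2\Z)\qquad\text{for }x\in[0,1]\text{ and }j\ge1,
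\end{equation}
which is the formula of \citet{telgarsky} in another notation. It is clear for $j=1$, and follows by induction since $\operatorname{dist}(u,2\Z)\equiv\pm u$ modulo 2. Two things will be read off from it. The \emph{slopes} of the iterates are the binary digits of $x$, which gives multiplication and division. Their \emph{values} are $x$ with its leading digits removed, which gives access to a stored column.

It is convenient to allow nodes with no nonlinearity. Since $u=\srelu(u)-\srelu(-u)$, these can be removed at a constant factor in size, with no change to the layers or to the magnitudes of the weights. A \emph{chain of length $L$} is a layered network with weights in $\cW$, with $\cO(L)$ layers, and with $\cO(1)$ inputs, outputs and nodes per layer. Its size is $\cO(L)$. Chains of length $j$ can compute $\fm^j$, multiply by $2^{\pm j}$, and produce any constant with $j$ binary digits. A bounded number of chains of length $L$, combined in series or in parallel, is again a chain of length $L$.

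Let $\fl xp:=2^{-p}\lfloor2^px\rfloor$, and let $\cF_p:=\{x\in2^{-p}\Z:|x|<2^p\}$.

\begin{lemma}\label{lem:arith}
Let $1\le p\le q$ be integers. Chains of length $q$ compute the following exactly.
\begin{enumerate}
\item The map $(x,z)\mapsto z\fl xp$, for all real $x,z$ such that $|x|<2^p$, $|z|\le2^p$, and the open interval $(x,x+2^{-q})$ contains no multiple of $2^{-p}$. In particular, a chain of length $p$ computes $xz$ for all $x\in\cF_p$ and all real $|z|\le2^p$.
\item The map $(x,y)\mapsto\fl{x/y}p$, for all $x,y\in\cF_q$ with $y\ne0$.
\end{enumerate}
\end{lemma}

The important point is that the cost of the exact product $xz$ does not depend on the number of digits of $z$. Both parts come from one construction.

\begin{lemma}\label{lem:slope}
For positive integers $a,b$, a chain of length $a+b$ computes $z\fl{u/v}b$ for all real $0\le u<v$ and $z\in[0,1]$ such that $(u,u+2^{-a})$ contains no multiple of $2^{-b}v$.
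\end{lemma}
\begin{proof}
For $x\in[0,v]$, let $f_v(x):=2x-2\srelu(2x-v)=v\fm(x/v)$, and put
\[
Q(x):=\sum_{j=1}^b4^{-j}f_v^j(x).
\]
A chain of length $b$ computes $Q(x)$ from $(x,v)$: start from $(x_0,y_0)=(x,0)$, set $x_j=f_v(x_{j-1})$ and $y_j=4y_{j-1}+x_j$, and return $4^{-b}y_b$.

Write $\fl{u/v}b=i2^{-b}=\sum_{j=1}^b\beta_j2^{-j}$ with $\beta_j\in\{0,1\}$. By hypothesis, $[u,u+2^{-a}]$ lies within $[i2^{-b}v,(i+1)2^{-b}v]$. On this interval, \eqref{eq:mirror} shows that $f_v^j(x)=v\fm^j(x/v)$ is affine with slope $(1-2\beta_j)2^j$, for each $j\le b$. Thus $Q$ is affine there with slope
\[
\sum_{j=1}^b(1-2\beta_j)2^{-j}=1-2^{-b}-2\fl{u/v}b.
\]
It follows that
\[
z\fl{u/v}b=\tfrac12\Big((1-2^{-b})z-2^a\big(Q(u+2^{-a}z)-Q(u)\big)\Big),
\]
and the right side is a chain of length $a+b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:arith}]
For the first part, it suffices to treat $z\in[0,1]$, by scaling $z$ by $2^{-p}$ and splitting it into positive and negative parts. Use Lemma~\ref{lem:slope} with $u=x+2^p$, $v=2^{p+1}$, $b=2p+1$ and $a=q$. Then $2^{-b}v=2^{-p}$, so its hypothesis holds, and $z\fl xp=2^{p+1}z\fl{u/v}b-2^pz$.

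For the second part, compute $xy$ and $y^2$ by the first part, and set
\[
u=xy+2^{2q}y^2,\qquad v=2^{2q+1}y^2,\qquad b=2q+1+p,\qquad a=3q.
\]
Since $|x/y|<2^{2q}$, we have $0<u<v$. Both $u$ and $2^{-b}v=2^{-p}y^2$ lie in $2^{-a}\Z$, so Lemma~\ref{lem:slope} applies with $z=1$. Finally, $\fl{x/y}p=2^{2q+1}\fl{u/v}b-2^{2q}$.
\end{proof}

Next, vectors will be stored in single nodes. Given an integer $s\ge2$, the \emph{word} of $v\in\R^m$ is
\[
\word v:=\sum_{i=1}^m2^{-(i-1)s}v_i.
\]
This is linear in $v$, and Horner's rule computes it with size $\cO(ms)$ and weights in $\cW$. Say $v$ is \emph{admissible} if its entries lie in $2^{1-s}\Z\cap[-\frac14,\frac14]$.

\begin{lemma}\label{lem:split}
Let $1\le j\le m$. A chain of length $js$ maps $\word v$ to the pair $\word{(v_1,\dots,v_j)}$ and $\word{(v_{j+1},\dots,v_m)}$, for every admissible $v\in\R^m$. Consequently, a network with size $\cO(ms)$ and weights in $\cW$ recovers $v$ from $\word v$. So does a layered one with size $\cO(ms\log(2m))$ and depth $\cO(ms)$.
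\end{lemma}
\begin{proof}
Call the two words $H$ and $T$, so that $\word v=H+2^{-js}T$. Both $|\word v|$ and $|T|$ are at most $\frac14(1-2^{-s})^{-1}\le\frac13$, and $2^{js}H$ is an even integer. The point $y:=\word v+\frac12+2^{-js-1}$ therefore lies in $[0,1]$, and $2^{js}y$ is an even integer plus $T+\frac12\in[0,1]$. By \eqref{eq:mirror},
\[
T=\fm^{js}(y)-\tfrac12
\qquad\text{and}\qquad
H=\word v-2^{-js}T.
\]
To recover $v$, apply this $m$ times with $j=1$. For a layered network, pad $v$ with zeros so that its length is a power of two, and repeatedly split all current words in half, in parallel. Each of the $\cO(\log(2m))$ rounds has size $\cO(ms)$, and the depths of the rounds decrease geometrically from $\cO(ms)$.
\end{proof}

Matrix multiplication is now immediate, and shows where a factor of $n$ is saved.

\begin{lemma}\label{lem:product}
There is a network with weights in $\cW$ and size $\cO\big((n_1n_2+n_2n_3+n_1n_3)(p+\log n_2)\big)$ which computes $AB$ exactly for all $A\in\cF_p^{n_1\times n_2}$ and $B\in\cF_p^{n_2\times n_3}$.
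\end{lemma}
\begin{proof}
Let $a:=2p+\lceil\log n_2\rceil+2$ and $s:=a+2p+1$, so that the columns of $2^{-a}AB$ are admissible. Form the $n_2$ words $\word{2^{-a}Ae_i}$, which have magnitude at most 1. By linearity,
\[
\word{2^{-a}ABe_j}=\sum_{i=1}^{n_2}B_{ij}\word{2^{-a}Ae_i}.
\]
Over all $j$ this involves only $n_2n_3$ products, each exact and of size $\cO(p)$ by Lemma~\ref{lem:arith}. Recover the $n_3$ columns by Lemma~\ref{lem:split}, and multiply their entries by $2^a$.
\end{proof}

Elimination needs more care. Entries which sit inside a word cannot be rounded cheaply, and without rounding, their digits would grow at each step until they collided with their neighbors. The remedy is to round only the pivot and the multipliers, and to keep everything else exact.

Precisely, let $S_j$ be symmetric, let $c$ be its first column, and let $S_j'$ be $S_j$ without its first row and column. Define
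\begin{equation}\label{eq:step}
d:=\fl{c_1}p,\qquad l:=\big(\fl{c_i/d}p\big)_{i\ge2},\qquad S_{j+1}:=S_j'-d\,l\,l^\top.
\end{equation}
Symmetry is preserved, and so is the property of having entries in $2^{-3p}\Z$, however many steps are taken.

\begin{lemma}\label{lem:stable}
Let $K\in\cK(m,k,R)$ and $\eps\in(0,1]$, and set $p:=\lceil\log(130mR^7/\eps)\rceil$ and $\eta:=2^{-p}$. Let $S_0$ be symmetric, with entries in $\eta\Z$, each within $2\eta$ of the corresponding entry of $K$. Then in each of the first $k$ steps of \eqref{eq:step}, $d\ne0$, and $d$ and the entries of $l$ belong to $\cF_p$. Moreover, the entries of $S_0,\dots,S_k$ have magnitude less than $2^p$, and $\fro{S_k-\Sc_k(K)}\le\eps$.
\end{lemma}

Granting this for a moment, the iteration can be carried out on words.

\begin{lemma}\label{lem:elim}
In the setting of Lemma~\ref{lem:stable}, a network depending only on $(m,k,p)$, with size $\cO(m^2p)$ and weights in $\cW$, maps $S_0$ to $S_k$. So does a layered network with size $\cO(m^2p\log m)$, depth $\cO(mp)$ and weights in $[-2,2]$.
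\end{lemma}
\begin{proof}
Let $\lambda:=2^{-p-2}$ and $s:=4p+3$. By Lemma~\ref{lem:stable}, the columns of each $\lambda S_j$ are admissible. Regard $S_j$ as an $m\times m$ matrix by appending zero rows and columns, which stay zero under \eqref{eq:step}. The state after $j$ steps is the list of $m$ words $\word{\lambda S_je_i}$. The following block advances it.
\begin{enumerate}
\item Split the first entry from every word, by Lemma~\ref{lem:split}, and multiply it by $1/\lambda$. These entries form the first row of $S_j$, which equals $c^\top$ by symmetry. Discard the rest of the first word. What remains of the others is the list of words $\word{\lambda S_j'e_i}$.
\item Compute $d$ and $l$ by the second part of Lemma~\ref{lem:arith}, with $q=3p$.
\item Form $\word{\lambda l}$, which has magnitude at most 1, and then the product $z:=d\word{\lambda l}$.
\item For each $i$, output $\word{\lambda S_j'e_i}-l_iz=\word{\lambda S_{j+1}e_i}$. Append one zero word.
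\end{enumerate}
The products are exact by the first part of Lemma~\ref{lem:arith}, since $d,l_i\in\cF_p$ and $|z|\le2^p$. The block consists of $\cO(m)$ chains of length $p$ and the formation of one word, so its size is $\cO(mp)$. Forming the initial state, applying the block $k$ times, and recovering $S_k$ by Lemma~\ref{lem:split} each cost $\cO(m^2p)$.

For the layered network, form each word in a single layer, using the weights $\lambda2^{-(i-1)s}$. The block then has $\cO(p)$ layers, and only $\cO(m)$ values must be copied forward through each, so its size is still $\cO(mp)$. Recover $S_k$ with the layered network of Lemma~\ref{lem:split}.
\end{proof}

It remains to prove Lemma~\ref{lem:stable}, which is done by moving the rounding errors back into the input.

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
The following is shown by induction on $j\le k$: we have $S_j=\Sc_j(K+E_j)$ for a symmetric $E_j$ whose entries have magnitude at most $13R^3\eta$ in the first $j$ rows and columns, and at most $2\eta$ elsewhere. For $j=0$, take $E_0=S_0-K$, with $\Sc_0$ the identity.

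First note what the statement for $j$ implies. By the choice of $p$,
\begin{equation}\label{eq:E}
\fro{E_j}\le13mR^3\eta\le\frac{\eps}{10R^4}\le\frac1{2R}.
\end{equation}
Hence $\|K+E_j\|\le2R$, and the leading blocks of $K+E_j$ of orders $1,\dots,k$ have inverses of norm at most $2R$. In particular, $\|S_j\|\le2R+(2R)^3\le10R^3<2^p$.

Suppose $j<k$. The number $1/c_1$ is the last diagonal entry of the inverse of the leading block of order $j+1$, so $|c_1|\ge1/(2R)$. Since $\eta\le1/(4R)$,
\[
\frac1{4R}\le|d|\le11R^3<2^p
\qquad\text{and}\qquad
|l_i|\le40R^4+\eta<2^p.
\]
Let $\tilde S$ be obtained from $S_j$ by replacing its first column with $(d,dl)$, and its first row with the transpose. Each of these entries moves by at most $\eta\max\{1,|d|\}\le11R^3\eta$, and $S_{j+1}=\Sc_1(\tilde S)$ exactly. Define $E_{j+1}$ by adding $\tilde S-S_j$ to the trailing block of $E_j$. This adds the same matrix to the Schur complement, so $\Sc_j(K+E_{j+1})=\tilde S$. One more step of exact elimination gives $\Sc_{j+1}(K+E_{j+1})=S_{j+1}$. The only entries changed are in row and column $j+1$, outside the first $j$ rows and columns, and these are now at most $2\eta+11R^3\eta\le13R^3\eta$. This completes the induction.

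Finally, let $P,C,D$ and $\tilde P,\tilde C,\tilde D$ be the blocks of $K$ and $K+E_k$. Then $\fro{\tilde P^{-1}-P^{-1}}\le2R^2\fro{E_k}$, and
\[
\tilde C^\top\tilde P^{-1}\tilde C-C^\top P^{-1}C
=(\tilde C-C)^\top\tilde P^{-1}\tilde C+C^\top(\tilde P^{-1}-P^{-1})\tilde C+C^\top P^{-1}(\tilde C-C).
\]
Including the change in $D$, it follows that
\[
\fro{S_k-\Sc_k(K)}\le(1+4R^2+4R^4+R^2)\fro{E_k}\le10R^4\fro{E_k},
\]
which is at most $\eps$ by \eqref{eq:E}.
\end{proof}

\subsection{Proofs of the main statements}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $h:=2\lfloor n/10\rfloor$, so that $n/10\le h\le n/5$, and let $A,B$ be as in Lemma~\ref{lem:affine}. The expected norm of an $a\times b$ standard Gaussian matrix is at most $\sqrt a+\sqrt b$ \citep[Theorem 7.3.1]{vershynin}. By Markov's inequality, the event $\Omega$ that $\|A\|,\|B\|\le12\sqrt h$ has probability at least $1/2$.

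For $\mul$, let the input be $(A,B)/(12\sqrt h)$, padded with zeros. One block of the correct output is then $AB/\gamma$, with $\gamma=144h$. For $\inv_\kappa$, let
\[
Z:=\begin{pmatrix}I&-A/(36\sqrt h)&0\\0&I&-B/(36\sqrt h)\\0&0&I\end{pmatrix},
\]
padded from order $5h$ to order $n$ with an identity block, and let the input be $3Z/(2\kappa)$. On $\Omega$ we have $\|Z-I\|\le1/3$, so the singular values of the input lie in $[1/\kappa,2/\kappa]$. One block of its inverse is $AB/\gamma$, with $\gamma=1944h/\kappa$.

In either case the input is affine in $(A,B)$. Let $\mu$ be its law conditioned on $\Omega$. By Lemma~\ref{lem:pieces}, $\gamma$ times the relevant block of $g$ always agrees with one of $t^U$ affine functions of $(A,B)$. Lemma~\ref{lem:affine} with $\rho=\gamma\eps h^{-3/2}$ and a union bound give
\[
\mu\big(\fro{g-F}\le\eps\big)\le2t^U(4\rho)^{h^2/4},
\qquad\text{where}\qquad
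4\rho\le\frac{7776\,\eps}{\kappa\sqrt h}\le\frac{25000\,\eps}{\kappa\sqrt n}.
\]
If the last fraction exceeds 1, the theorem is trivial. Otherwise it follows from $h^2/4\ge n^2/400$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Take $p$ from Lemma~\ref{lem:stable}. Let $r$ be a positive integer, let $q:=p+r$, and let $\theta$ range over $\{i2^{-q}:0\le i<2^r\}$. The network $g_\theta$ attempts to replace each entry $x$ of $K$ by $\fl{x+\theta}p$, using the first part of Lemma~\ref{lem:arith} with $z=1$, and then applies Lemma~\ref{lem:elim}. If every rounding succeeds, the rounded matrix is symmetric and entrywise within $2^{-p}$ of $K$, so the error is at most $\eps$ by Lemma~\ref{lem:stable}. The size is $\cO(m^2(p+r))$.

The rounding of $x$ can fail only if $(x+\theta,x+\theta+2^{-q})$ contains a multiple of $2^{-p}$. As $\theta$ varies, these intervals are disjoint subsets of $(x,x+2^{-p})$, so this happens for at most one $\theta$. Thus at most $m^2$ values of $\theta$ are bad for $K$, and $r=\lceil\log(m^2/\delta)\rceil$ gives the first statement. If the entries of $K$ lie in $2^{-r}\Z$, then $\theta=0$ is never bad, which gives the second. The rounding stage is layered with depth $\cO(p+r)$, so the layered network of Lemma~\ref{lem:elim} gives the third.
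\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\kappa=1$ in the case of $\mul$. For the lower bound, a network with mean-square error at most $\eps^2$ has error at most $2\eps$ with probability at least $3/4$. Theorem~\ref{thm:lb} with $t=2$ then gives
\[
U\ge\frac{n^2}{400}\log\frac{\kappa\sqrt n}{50000\,\eps}-2
\ge\frac{n^2}{400}\Big(\frac12\log\frac{n\kappa}\eps-16\Big)-2,
\]
which is $\Omega(n^2\log(n\kappa/\eps))$ once $n/\eps$ exceeds a universal constant.

For the upper bound, consider
\[
K_{\mul}:=\begin{pmatrix}I&A^\top&B\\A&0&0\\B^\top&0&0\end{pmatrix},
\qquad
K_{\inv}:=\begin{pmatrix}M&I\\I&0\end{pmatrix}
\quad\text{with}\quad
M:=\begin{pmatrix}I&A\\A^\top&0\end{pmatrix}.
\]
The first matrix lies in $\cK(3n,n,3)$, and $-AB$ is a block of $\Sc_n(K_{\mul})$. The second has norm at most 3 and $\Sc_{2n}(K_{\inv})=-M^{-1}$, whose lower left block is $-A^{-1}$. The leading blocks of $M$ of order at most $n$ are identities. The leading block of order $n+i$ has all its eigenvalues among $1$ and $\frac12(1\pm\sqrt{1+4\varsigma^2})$, where $\varsigma\in[1/\kappa,1]$ ranges over the singular values of the first $i$ columns of $A$. These have magnitude at least $1/(2\kappa^2)$, so $K_{\inv}\in\cK(4n,2n,3\kappa^2)$.

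Apply Theorem~\ref{thm:ub} with accuracy $\eps/2$ and $\delta=\eps^2/(18n^2\kappa^2)$. Given $\mu$, averaging over $\theta$ yields one network which fails with $\mu$-probability at most $\delta$. Clip its outputs to $[-\kappa',\kappa']$, where $\kappa'\in[\kappa,2\kappa)$ is a power of two. This does not increase the error, and it bounds the squared error by $9n^2\kappa^2$ everywhere. The mean-square error is therefore at most $\eps^2/4+9n^2\kappa^2\delta\le\eps^2$, and the size is $\cO(n^2\log(n\kappa/\eps))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ls}]
The vector $-F(X,y)$ is a block of $\Sc_n(K)$, where
\[
K:=\begin{pmatrix}X^\top X&X^\top y&I\\y^\top X&0&0\\I&0&0\end{pmatrix}\in\cK(2n+1,n,3\kappa^2).
\]
Take $p$ from Lemma~\ref{lem:stable} with accuracy $\eps/2$, and let $p':=p+\lceil\log(3N)\rceil$. Round the entries of $X$ and $y$ to multiples of $2^{-p'}$ as in the proof of Theorem~\ref{thm:ub}, with enough offsets that at most a fraction $\eps^2/(18n\kappa^2)$ are bad. Lemma~\ref{lem:product} computes $X^\top X$ and $X^\top y$ exactly for the rounded data, with size $\cO(Nnp')$. Each resulting entry is within $3N2^{-p'}\le2^{-p}$ of its true value. Rounding these down to multiples of $2^{-p}$, by the second part of Lemma~\ref{lem:arith}, gives a valid $S_0$ for Lemma~\ref{lem:elim}. Since $\|F\|\le\kappa$, averaging and clipping finish the proof as before.
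\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Fix $A=I$, and let $B$ range over the Frobenius unit sphere in $\R^{n^2}$. If some layer had fewer than $n^2$ nodes, the Borsuk--Ulam theorem would give a $B$ at which this layer takes the same values as at $-B$. The outputs would then agree, so the error would be at least 1 at one of the two points. Every layer therefore has at least $n^2$ nodes, and the depth is $L=n^{o(1)}$.

Each layer enlarges values and errors by a factor of at most $n^{\cO(1)}$. Fixed-point arithmetic with $\cO(L\log n)$ bits thus evaluates the network to within $1/(8n^2)$ in each output, using $\cO(L^2\log^2n)=n^{o(1)}$ Boolean gates per edge or node. Given $A$ and $B$ with entries in $\{0,1\}$, evaluate the network at $(A/n,B/n)$, multiply by $n^2$, and round to the nearest integer.
\end{proof}

\section{Related work}\label{sec:related}

The closest earlier result is that of \citet{kprs}, who needed matrix products and inverses in order to approximate solutions of parametric differential equations. Their networks multiply with size $\cO(n^3\log(n/\eps))$, and invert through a Neumann series with size again cubic in $n$. \citet{romera} substituted Strassen's algorithm, and \citet{dorich} obtained smaller networks for linear systems with additional structure. For threshold circuits on integer inputs, \citet{parekh} gave constant-depth versions of fast multiplication algorithms. For general dense matrices, these works inherit the exponent of an arithmetic algorithm. That exponent is known to be below $2.372$ \citep{alman}, but to our knowledge it is not known to equal 2, and Boolean circuits as in Proposition~\ref{prop:uniform} are not known either.

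Storing a vector in the digits of one number is the classical Kronecker substitution, and its use for matrix products is old \citep{lingas}. In particular, $\cO(n^2)$ operations suffice on a machine which multiplies and divides arbitrarily long integers at unit cost \citep{ziegler}. A ReLU network has neither operation, and by counting pieces it must pay for the digits it extracts. Lemmas~\ref{lem:arith} and~\ref{lem:split} show that it need not pay for the digits it merely scales, and Lemma~\ref{lem:elim} arranges elimination so that only $\cO(m)$ entries are extracted per step. The proof of Lemma~\ref{lem:stable} is a backward error analysis of the usual kind \citep{higham}.

The mirror map and formula \eqref{eq:mirror} are taken from \citet{telgarsky}. For $v=1$, the function $x-Q(x)$ of Lemma~\ref{lem:slope} is the approximation to $x^2$ found by \citet{yarotsky17}; the lemma uses its exact slope in place of its approximate value. Extracting digits with networks goes back at least to \citet{bmm}, and was brought into approximation theory, together with shifted grids, by \citet{yarotsky18}. \citet{vys_memory} read digits from differences of iterated mirror maps. \citet{vys_width} store a whole layer in one node in order to simulate wide networks by narrow ones, but their simulation still pays for each weight of the original network.

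Lower bounds for smooth functions by counting affine pieces appear in \citet{yarotsky17}, \citet{liang} and \citet{safran}. Applied along a line, that argument gives $\Omega(\log(1/\eps))$ nodes. The additional factor $n^2$ in Theorem~\ref{thm:lb} comes from Lemma~\ref{lem:affine}, whose first step is the standard four-point inequality from communication complexity.

Lastly, the savings here rest on exact real arithmetic. A word carries $\Theta(n\log(n\kappa/\eps))$ significant digits, so these networks give no faster algorithm and say nothing about $\omega$. They also fail on a thin set of real inputs. Theorem~\ref{thm:lb} applies equally to uniform approximation, but whether networks with skip connections can match it at every real input is left open.

\end{document}
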